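\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}

\title{\textbf{Switching off and concatenating controls in multitime linear PDE systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider real multitime linear PDE systems whose controllability gramian is path independent. We ask whether a control can be switched off after a transfer, and whether successive transfers can be joined into one trajectory. For constant coefficients, with $m$ times, $n$ states and $k$ inputs per time, each property holds for all such systems if and only if $m\le 2$, or $n\le 3$, or $k=1$. In these cases the controls can be taken smooth, with arbitrarily small extra energy. For two times this remains true with smooth variable coefficients, if the joint input matrix has constant rank. For $(m,n,k)=(3,4,2)$ there is a completely controllable system in which the states at two strictly ordered multitimes determine the whole trajectory. The method also shows that any finite family of commuting real $3\times3$ contractions has a commuting unitary dilation.
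\end{abstract}

AMS Subject Classification: 93B05, 93C20, 35N05, 47A20.

Keywords: multitime controllability, path independent gramian, concatenation of controls, unitary dilation.

\section{Introduction}

A control of a multitime linear PDE system is not an arbitrary function: it must solve the complete integrability conditions. It therefore cannot, in general, be cut off or pasted to another control, although these operations are routine in single-time theory.

Ghiu and Udri\c ste \cite{GU} proved that the gramian and rank criteria of controllability remain valid for several times, provided that the curvilinear integral defining the gramian is path independent. For constant coefficients their controls are analytic, so they never stop acting. Their closing comments show that discontinuous controls satisfying the integrability conditions only piecewise can destroy uniqueness of solutions. This suggests two questions under their hypothesis. Once the state has been brought to zero, can it be left there? If a first phase transfers to a second, and the second to a third, does one trajectory pass through all three?

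For real constant coefficients we find exactly the sizes $(m,n,k)$ for which the answers are always affirmative: at most two times, or at most three states, or scalar inputs.

The closest methods come from the theory of Liv\v sic vessels \cite{LKMV}, \cite{BV}, where two-time systems with an energy balance are studied. In \cite{MV} the coefficients may depend on one of the two times. For more times, Shamovich and Vinnikov \cite{SV} construct trajectories and dilations for commuting dissipative operators under an additional embedding hypothesis. Our pencils, and the Fourier construction using them, are adapted from their work. Our main task is to prove that a pencil exists for three real states or scalar inputs, without assuming dissipativity or genericity. The counter-example uses the matrices of Parrott \cite{P}, which are known to have no commuting unitary dilation. We determine the entire control space of the associated system. Three-point controllability of Pfaff systems is the subject of a short note \cite{K}, whose text we have not consulted.

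Section 2 fixes the definitions and gives an energy criterion. Section 3 treats nonautonomous systems with two times, and Section 4 treats autonomous systems. Section 5 contains the counter-example and the classification (Theorem \ref{main}). The comments in Section 6 give the application to dilations.

\section{Controlled linear PDE system with path independent gramian}

Let $t\in\R^m$, $\partial_\alpha=\partial/\partial t^\alpha$ and $\one=(1,\ldots,1)$. The inequalities $s\le t$ and $s<t$ are required in every coordinate. We use no summation convention, and $A^+$ is the Moore--Penrose inverse of $A$. Consider the system
\begin{equation}\label{sys}
\partial_\alpha x=M_\alpha(t)x+N_\alpha(t)u_\alpha(t),\qquad \alpha=\overline{1,m},
\end{equation}
where $M_\alpha$ and $N_\alpha$ are real $\mathcal C^\infty$ matrix functions on $\R^m$, of sizes $n\times n$ and $n\times k$. Put $Q_\alpha=N_\alpha N_\alpha^\top$. Throughout the paper we assume that, for all $\alpha,\beta$,
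\begin{align}
\partial_\beta M_\alpha+M_\alpha M_\beta&=\partial_\alpha M_\beta+M_\beta M_\alpha,\label{H1}\\
\partial_\beta Q_\alpha+M_\alpha Q_\beta+Q_\beta M_\alpha^\top&=\partial_\alpha Q_\beta+M_\beta Q_\alpha+Q_\alpha M_\beta^\top.\label{H2}
\end{align}
A \emph{control} is a $\mathcal C^1$ family $u=(u_\alpha)$ such that
\begin{equation}\label{ctrl}
(\partial_\beta-M_\beta)(N_\alpha u_\alpha)=(\partial_\alpha-M_\alpha)(N_\beta u_\beta),\qquad \forall\alpha,\beta .
\end{equation}

We use the following facts from \cite[Sections 2--4]{GU}. The free system has a fundamental matrix $\chi(t,s)$. A control and a phase $(t_0,x_0)$ determine a unique trajectory on $\R^m$, given by variation of constants along any curve. The relation (\ref{H2}) means that the reachability gramian
$$
\cR(t_0,t_1)=\int_{\gamma_{t_0,t_1}}\sum_\alpha\chi(t_1,s)Q_\alpha(s)\chi(t_1,s)^\top ds^\alpha
$$
is path independent. For each $v\in\R^n$, the family $u_\alpha(s)=N_\alpha(s)^\top\chi(t_1,s)^\top v$ is a control, which we call a \emph{gramian control}. It transfers $(t_0,0)$ to $(t_1,\cR(t_0,t_1)v)$. For $t_0<t_1$, the phase $(t_0,x_0)$ transfers to $(t_1,x_1)$ if and only if
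$$
x_1-\chi(t_1,t_0)x_0\in\im\cR(t_0,t_1).
$$
For constant coefficients this image is the smallest subspace which contains every $\im N_\alpha$ and is invariant under every $M_\alpha$. The system is completely controllable when this subspace is $\R^n$.

A piecewise $\mathcal C^1$ curve $\gamma$ is called \emph{increasing} if all its coordinates are nondecreasing. The \emph{energy} of $u$ on such a curve is
$$
J_\gamma(u)=\int_\gamma\sum_\alpha\|u_\alpha\|^2dt^\alpha .
$$
Suppose that $u$ transfers $(t_0,0)$ to $(t_1,y)$ and that $\gamma$ runs from $t_0$ to $t_1$. The Cauchy--Schwarz inequality gives $J_\gamma(u)\ge y^\top\cR(t_0,t_1)^+y$, with equality for a gramian control.

\begin{definition}\label{def}
a) The system is called switchable if, for all $t_0<t_1$, all $y\in\im\cR(t_0,t_1)$ and all $\varepsilon>0$, there is a $\mathcal C^\infty$ control $u$ such that

{\rm (S1)} $u$ transfers $(t_0,0)$ to $(t_1,y)$;

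{\rm (S2)} $u(t)=0$ for $t\le t_0$ and for $t\ge t_1$;

{\rm (S3)} $J_\gamma(u)\le y^\top\cR(t_0,t_1)^+y+\varepsilon$ for every increasing curve $\gamma$.

b) The system has the concatenation property if, whenever $t_0<\cdots<t_p$ and each phase $(t_{j-1},x_{j-1})$ transfers to $(t_j,x_j)$, one trajectory passes through all these phases.
\end{definition}

In a switchable system, a state which can be brought to zero at $t_1$ can be kept at zero for all $t\ge t_1$: take $y=-\chi(t_1,t_0)x_0$.

\begin{proposition}\label{concat}
A switchable system has the concatenation property.
\end{proposition}

\begin{proof}
Choose $u^{(j)}$ satisfying (S1) and (S2) for $t_{j-1}<t_j$ and $y=x_j-\chi(t_j,t_{j-1})x_{j-1}$. The sum of these controls coincides with $u^{(j)}$ on the box $t_{j-1}\le t\le t_j$. Hence it performs all the transfers.
\end{proof}

To verify (S1)--(S3) we may assume that $t_0=0$ and $t_1=\one$. Indeed, put $\tau=t_1-t_0$ and $t^\alpha=t_0^\alpha+\tau^\alpha s^\alpha$. Multiply $M_\alpha$ by $\tau^\alpha$, and multiply $N_\alpha$ and $u_\alpha$ by $\sqrt{\tau^\alpha}$. This preserves the gramian, the energy, and the hypotheses of Theorems \ref{two} and \ref{auto} below.

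\begin{proposition}\label{crit}
Let $N(r)$, $r\in\R$, be a smooth $n\times e$ matrix function with $N(r)N(r)^\top=\sum_\alpha Q_\alpha(r\one)$. Suppose that for each $w_0\in\mathcal C_c^\infty((0,1),\R^e)$, extended by zero, there are a smooth control $u$ and a smooth function $E$ on $\R^m$ such that
$$
\sum_\alpha (N_\alpha u_\alpha)(r\one)=N(r)w_0(r),\quad
\frac{d}{dr}E(r\one)=\|w_0(r)\|^2,\quad
\|u_\alpha\|^2\le\partial_\alpha E .
$$
Then {\rm (S1)--(S3)} can be satisfied for $t_0=0$, $t_1=\one$.
\end{proposition}

\begin{proof}
Normalize $E(0)=0$ and put $c=\int\|w_0\|^2dr$. The function $E$ is nondecreasing in each variable, and every $t$ lies between two points of the diagonal. Hence $0\le E\le c$ everywhere, $E=0$ for $t\le0$, and $E=c$ for $t\ge\one$. This gives (S2), and also $J_\gamma(u)\le c$ for every increasing curve.

It remains to choose $w_0$. Put $K(r)=\chi(\one,r\one)N(r)$. Integrating along the diagonal, we find $\cR:=\cR(0,\one)=\int_0^1KK^\top dr$, and $u$ transfers $(0,0)$ to $(\one,\int_0^1Kw_0\,dr)$. For $\psi\in\mathcal C_c^\infty(0,1)$ with $0\le\psi\le1$, let $\cR_\psi=\int_0^1\psi KK^\top dr$. Then $0\preceq\cR_\psi\preceq\cR$, and $\cR_\psi\to\cR$ as $\psi\to1$ in $L^1$. So the two matrices eventually have the same image, and $\cR_\psi^+\to\cR^+$. The choice $w_0=\psi K^\top\cR_\psi^+y$ gives (S1) and $c\le y^\top\cR_\psi^+y$, whence (S3).
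\end{proof}

\section{Controlled nonautonomous linear PDE system with two times}

For $m=2$, the relation (\ref{H2}) allows us to solve the integrability conditions through a symmetric hyperbolic system. For constant coefficients this is the classical construction of a strict vessel \cite{LKMV}, \cite{BV}.

\begin{theorem}\label{two}
Let $m=2$, and suppose that the $\mathcal C^\infty$ coefficients satisfy {\rm(\ref{H1})} and {\rm(\ref{H2})}. If the matrix $(N_1(t)\ N_2(t))$ has constant rank on $\R^2$, then the system is switchable.
\end{theorem}

\begin{proof}
Replacing $x$ by $\chi(0,t)x$, we may assume that $M_1=M_2=0$. Then $\partial_2Q_1=\partial_1Q_2$. The spaces $\im(Q_1+Q_2)$ form a smooth vector bundle over $\R^2$, which is trivial. Hence $Q_1+Q_2=NN^\top$ with $N(t)$ smooth and injective. Put $\sigma_\alpha=N^+Q_\alpha(N^+)^\top$. Then
$$
\sigma_\alpha\succeq0,\qquad\sigma_1+\sigma_2=I,\qquad Q_\alpha=N\sigma_\alpha N^\top .
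$$
Let $Z=\partial_2(N\sigma_1)-\partial_1(N\sigma_2)$. The equality $\partial_2Q_1=\partial_1Q_2$ becomes $ZN^\top=N(\sigma_2\partial_1N^\top-\sigma_1\partial_2N^\top)$. Therefore
$$
Z=NY,\qquad Y=(\sigma_2\partial_1N^\top-\sigma_1\partial_2N^\top)(N^+)^\top .
$$
Expanding the derivatives in $Y=N^+Z$, we obtain
\begin{equation}\label{Y}
Y+Y^\top=\partial_2\sigma_1-\partial_1\sigma_2 .
\end{equation}

Consider the Cauchy problem
\begin{equation}\label{hyp}
\sigma_1\partial_2w-\sigma_2\partial_1w+Yw=0,\qquad w(r,r)=w_0(r).
\end{equation}
In the coordinates $t^1=r-s$, $t^2=r+s$, the equation is
$$
\partial_sw+(\sigma_1-\sigma_2)\partial_rw+2Yw=0 .
$$
This system is linear and symmetric hyperbolic, with smooth coefficients and propagation speeds at most $1$. It therefore has a smooth solution on the whole plane \cite{F}.

Set $u_\alpha=N_\alpha^\top(N^+)^\top w$. Then $N_\alpha u_\alpha=N\sigma_\alpha w$ and $\|u_\alpha\|^2=w^\top\sigma_\alpha w$. Multiplying (\ref{hyp}) by $N$ gives $\partial_2(N_1u_1)=\partial_1(N_2u_2)$, so $u$ is a control. By (\ref{Y}) and (\ref{hyp}),
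$$
\partial_2(w^\top\sigma_1w)-\partial_1(w^\top\sigma_2w)=w^\top(\partial_2\sigma_1-\partial_1\sigma_2-2Y)w=0 .
$$
Thus $w^\top\sigma_\alpha w=\partial_\alpha E$ for some function $E$, and Proposition \ref{crit} applies.
\end{proof}

\section{Controlled autonomous linear PDE system}

From now on the coefficients are constant. Then (\ref{H1}) and (\ref{H2}) say precisely that the matrices
\begin{equation}\label{ham}
H_\alpha=\begin{pmatrix}M_\alpha&Q_\alpha\\0&-M_\alpha^\top\end{pmatrix}
\end{equation}
commute. A finite family of real pairs $(M_\alpha,Q_\alpha)$, with $Q_\alpha$ symmetric and positive semidefinite, is called \emph{admissible} if it has this property. We write $M=\sum_\alpha M_\alpha$. The next notion adapts the ``very reasonable'' vessels of \cite{SV}.

\begin{definition}
A pencil for an admissible family consists of a real $n\times e$ matrix $N$ and real $e\times e$ matrices $\sigma_\alpha=\sigma_\alpha^\top\succeq0$ and $A_\alpha=-A_\alpha^\top$ such that

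i) $\sum_\alpha\sigma_\alpha=I$ and $\sum_\alpha A_\alpha=0$;

ii) $Q_\alpha=N\sigma_\alpha N^\top$ and $M_\alpha N=MN\sigma_\alpha+NA_\alpha$;

iii) for each $\zeta\in\mathbb C$, the matrices $L_\alpha(\zeta)=\zeta\sigma_\alpha+A_\alpha$ commute.
\end{definition}

The matrix $N$ need not be injective.

\begin{proposition}\label{pen}
If the family $(M_\alpha,Q_\alpha)$ has a pencil, then {\rm (S1)--(S3)} can be satisfied for $t_0=0$, $t_1=\one$.
\end{proposition}

\begin{proof}
Condition iii) means that $[\sigma_\alpha,\sigma_\beta]=0$ and $[\sigma_\alpha,A_\beta]=[\sigma_\beta,A_\alpha]$. Given $w_0$, with Fourier transform $\widehat w_0$, define
$$
w(t)=\frac1{2\pi}\int_\R\exp\Big(\sum_\alpha t^\alpha L_\alpha(\mathrm i\omega)\Big)\widehat w_0(\omega)\,d\omega .
$$
The exponential is unitary, so $w$ is smooth. It is real, and $w(r\one)=w_0(r)$. With $\partial=\sum_\beta\partial_\beta$, it satisfies $\partial_\alpha w=\sigma_\alpha\partial w+A_\alpha w$. Consequently
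\begin{align*}
(\partial_\beta-M_\beta)(N\sigma_\alpha w)&=N\sigma_\alpha\sigma_\beta\,\partial w-MN\sigma_\beta\sigma_\alpha w+N[\sigma_\alpha,A_\beta]w,\\
\partial_\beta(w^\top\sigma_\alpha w)&=2w^\top\sigma_\alpha\sigma_\beta\,\partial w+w^\top[\sigma_\alpha,A_\beta]w .
\end{align*}
Both expressions are symmetric in $\alpha,\beta$. In particular, $w^\top\sigma_\alpha w=\partial_\alpha E$ for some function $E$.

Put $u_\alpha=N_\alpha^+N\sigma_\alpha w$. Since $\im(N\sigma_\alpha)=\im Q_\alpha=\im N_\alpha$, we have $N_\alpha u_\alpha=N\sigma_\alpha w$, so $u$ is a control. The matrix $C=N_\alpha^+N\sigma_\alpha^{1/2}$ is a contraction, because $CC^\top=N_\alpha^+N_\alpha$ is an orthogonal projection. Hence $\|u_\alpha\|^2\le w^\top\sigma_\alpha w$, and Proposition \ref{crit} applies.
\end{proof}

To construct pencils, we examine first pairs and then triples of times. Let $(M_i,Q_i)$, $i=\overline{1,p}$, be an admissible family. Write $B_i=\im Q_i$ and $Q_i=P_iP_i^\top$, where $P_i$ is injective of size $n\times k_i$. The value $k_i=0$ is allowed.

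\begin{proposition}\label{pair}
Let $i\ne j$. Suppose that $B_i\cap B_j=\{0\}$, or that $n=3$ and $B_i,B_j$ are distinct planes. Then there are skew-symmetric matrices $a_{ij},a_{ji}$ and matrices $b_{ij}=b_{ji}^\top$ such that
\begin{equation}\label{dar}
M_jP_i=P_ia_{ij}+P_jb_{ji},\qquad M_iP_j=P_ja_{ji}+P_ib_{ij}.
\end{equation}
\end{proposition}

\begin{proof}
If (\ref{dar}) holds with arbitrary coefficients, then (\ref{H2}) becomes
\begin{equation}\label{D}
P_i(a_{ij}+a_{ij}^\top)P_i^\top-P_j(a_{ji}+a_{ji}^\top)P_j^\top+D+D^\top=0,
\end{equation}
where $D=P_j(b_{ji}-b_{ij}^\top)P_i^\top$.

Suppose that $B_i\cap B_j=\{0\}$. For $c\perp B_i+B_j$, the relation (\ref{H2}) gives $Q_iM_j^\top c=Q_jM_i^\top c$, so both sides vanish. Hence $M_jB_i$ and $M_iB_j$ lie in $B_i+B_j$, and (\ref{dar}) holds with some coefficients. Since $(P_i\ P_j)$ is injective, (\ref{D}) gives the required symmetries.

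In the second case, let $c$ span $B_j^\perp$. Put $\nu=P_i^\top c\ne0$ and $\nu'=P_i^\top M_j^\top c$. Multiplying (\ref{H2}) by $c^\top$ and $c$, we get $\nu^\top\nu'=0$. So there is a skew-symmetric $a_{ij}$ with $a_{ij}^\top\nu=\nu'$. Then $c^\top(M_jP_i-P_ia_{ij})=0$, which defines $b_{ji}$. Define $a_{ji}$ and $b_{ij}$ in the same way. By (\ref{D}), the matrix $D$ is skew-symmetric, so its image lies in the line $B_i\cap B_j$. A real skew-symmetric matrix has even rank. Hence $D=0$ and $b_{ji}=b_{ij}^\top$.
\end{proof}

The $b_{ij}$ are matrix versions of the rotation coefficients of Darboux \cite{Da}. Suppose that the conclusion of Proposition \ref{pair} holds for all pairs. For distinct $i,j,l$, put
$$
F_{ij}^l=a_{il}b_{ij}-b_{ij}a_{jl}-b_{il}b_{lj},\qquad\text{so that}\quad (F_{ij}^l)^\top=F_{ji}^l .
$$
Applying (\ref{dar}) twice, we find
\begin{equation}\label{MM}
M_lM_jP_i=P_ia_{il}a_{ij}+P_ja_{jl}b_{ji}+P_l(b_{li}a_{ij}+b_{lj}b_{ji}),
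\end{equation}
and therefore
\begin{equation}\label{curv}
0=[M_l,M_j]P_i=P_i[a_{il},a_{ij}]+P_jF_{ji}^l-P_lF_{li}^j .
\end{equation}

\begin{proposition}\label{flat}
In this situation, suppose that $[a_{il},a_{ij}]=0$ and $F_{ij}^l=0$ for all distinct $i,j,l$. Then the family has a pencil.
\end{proposition}

\begin{proof}
Let $\R^e=\bigoplus_i\R^{k_i}$, with inclusions $\iota_i$. Put $N=(P_1\ \cdots\ P_p)$ and $\sigma_i=\iota_i\iota_i^\top$, and define
$$
A_j\iota_i=\iota_ia_{ij}+\iota_jb_{ji}\quad(i\ne j),\qquad A_j\iota_j=-\sum_{i\ne j}A_i\iota_j .
$$
The diagonal blocks of $A_j$ are skew-symmetric. Its other nonzero blocks can only be $b_{ji}$, in position $(j,i)$, and $-b_{ij}$, in position $(i,j)$. So $A_j$ is skew-symmetric. Condition i) and the equalities $Q_j=N\sigma_jN^\top$ are immediate. By (\ref{dar}), $M_jN\iota_i=NA_j\iota_i$ for $i\ne j$. It follows that $(M_j-M)N\iota_j=NA_j\iota_j$, which completes ii).

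For $i\ne j$, the matrices $L_j(\zeta)$ and $\iota_i$ satisfy the same relations (\ref{dar}) as $M_j$ and $P_i$. The computation leading to (\ref{curv}) then gives $[L_l,L_j]\iota_i=0$ for $i\notin\{j,l\}$. Since $\sum_hL_h=\zeta I$, for $l\ne j$ we also have
$$
[L_l,L_j]\iota_j=-\sum_{h\ne j}[L_l,L_h]\iota_j=0,
$$
and likewise $[L_l,L_j]\iota_l=0$. This proves iii).
\end{proof}

If the spaces $B_i$ overlap, (\ref{dar}) may have no solution, and the three terms in (\ref{curv}) need not vanish separately. We deal with both difficulties by splitting the times into pieces which cannot be split further.

\begin{theorem}\label{auto}
Let $M_\alpha,N_\alpha$ be constant real matrices satisfying {\rm(\ref{H1})} and {\rm(\ref{H2})}. Suppose that one of the following conditions holds:

a) $n\le3$;

b) $\rank N_\alpha\le1$ for every $\alpha$;

c) $m\ge3$, and the sum $\im N_\alpha+\im N_\beta+\im N_\gamma$ is direct for all distinct $\alpha,\beta,\gamma$.

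Then the family $(M_\alpha,Q_\alpha)$ has a pencil, and the system is switchable.
\end{theorem}

\begin{proof}
By Proposition \ref{pen} and rescaling of the times, it suffices to find a pencil. In case c), Proposition \ref{pair} applies to every pair, and the three terms in (\ref{curv}) vanish separately. Proposition \ref{flat} gives the pencil. We treat a) and b) together.

\emph{Step 1: splitting the times.} Let $\mathcal L$ be the real span of all products of an odd number of the matrices $H_\alpha$, repetitions being allowed. Its elements commute, and a product of three of them belongs to $\mathcal L$. A matrix has the form (\ref{ham}), with symmetric upper right block, exactly when it is block upper triangular and
$$
H^\top\Omega=-\Omega H,\qquad \Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
$$
Odd products of commuting matrices inherit these properties. So every element of $\mathcal L$ has that form.

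Let $\mathcal Q$ be the space of upper right blocks of elements of $\mathcal L$, and let $\mathcal K$ be the cone of its positive semidefinite elements. If $Q$ spans an extreme ray of $\mathcal K$, then
\begin{equation}\label{ext}
S\in\mathcal Q,\quad\im S\subseteq\im Q\quad\Longrightarrow\quad S\in\R Q,
\end{equation}
because $Q\pm\varepsilon S\in\mathcal K$ for small $\varepsilon$.

The cone $\mathcal K$ is closed and contains no line. Hence each $Q_\alpha$ is a finite nonnegative combination of generators of extreme rays. In case b), each nonzero $Q_\alpha$ is itself such a generator. Choose one generator for each ray that occurs, and lift it to $\mathcal L$. Then $H_\alpha$ differs from the corresponding combination of lifts by an element of $\mathcal L$ with zero upper right block. Add these $m$ differences to the list of lifts. After positive rescaling, we obtain $H'_1,\ldots,H'_p\in\mathcal L$ with
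$$
H_\alpha=\sum_j\rho_{\alpha j}H'_j,\qquad\rho_{\alpha j}\ge0,\qquad\sum_\alpha\rho_{\alpha j}=1 .
$$
The new family is admissible, and its nonzero blocks $Q'_j$ span distinct extreme rays. A pencil $(N,\sigma'_j,A'_j)$ for it gives the pencil $(N,\sum_j\rho_{\alpha j}\sigma'_j,\sum_j\rho_{\alpha j}A'_j)$ for the original family. We work with the new family and omit the primes.

\emph{Step 2: pairs.} By (\ref{ext}), no nonzero $B_i$ is contained in a space $B_j$ with $j\ne i$. So two of these spaces meet trivially, unless $n=3$ and they are distinct planes. Proposition \ref{pair} applies to every pair.

If $k_i\le2$, then $[a_{il},a_{ij}]=0$, because real skew-symmetric matrices of this size commute. If $k_i=3$, then all the other $k_j$ vanish, and the same equality follows from (\ref{curv}).

\emph{Step 3: triples.} Fix three distinct indices and call them $1,2,3$. For $\{i,j,l\}=\{1,2,3\}$ put $S_{ij}=P_iF_{ij}^lP_j^\top$. We have $S_{ij}^\top=S_{ji}$. By Step 2 and (\ref{curv}), $S_{ji}=S_{li}$, and by transposition $S_{ij}=S_{il}$. So all six matrices equal one symmetric matrix $S$, and
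$$
\im S\subseteq B_1\cap B_2\cap B_3 .
$$
We claim that $S=0$. By Step 2, the only case to consider is that of three distinct planes with a common line.

The upper right block of $H_1H_2H_3$ is
$$
Q_{123}=M_1M_2Q_3-M_1Q_2M_3^\top+Q_1M_2^\top M_3^\top\in\mathcal Q .
$$
By (\ref{dar}) and (\ref{MM}),
\begin{align*}
M_1M_2Q_3&=\big(P_3a_{31}a_{32}+P_2a_{21}b_{23}+P_1(b_{13}a_{32}+b_{12}b_{23})\big)P_3^\top,\\
M_1Q_2M_3^\top&=(P_2a_{21}+P_1b_{12})(-a_{23}P_2^\top+b_{23}P_3^\top),\\
Q_1M_2^\top M_3^\top&=P_1\big(a_{12}a_{13}P_1^\top-b_{12}a_{23}P_2^\top+(b_{12}b_{23}-a_{12}b_{13})P_3^\top\big).
\end{align*}
In $Q_{123}$, the terms of the forms $P_1(\cdot)P_2^\top$ and $P_2(\cdot)P_3^\top$ cancel. Those of the form $P_1(\cdot)P_3^\top$ add up to $-P_1F_{13}^2P_3^\top$. Hence
$$
Q_{123}=P_1a_{12}a_{13}P_1^\top+P_2a_{21}a_{23}P_2^\top+P_3a_{31}a_{32}P_3^\top-S .
$$
A product of two real skew-symmetric $2\times2$ matrices is scalar. So the first three terms are multiples of $Q_1,Q_2,Q_3$, and $S\in\mathcal Q$. By (\ref{ext}), $S$ is a multiple of $Q_1$. But $\rank S\le1$ and $\rank Q_1=2$, so $S=0$.

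Since the $P_i$ are injective, all the $F_{ij}^l$ vanish. Proposition \ref{flat} completes the proof.
\end{proof}

\section{A counter-example and the classification}

\begin{example}\label{ex}
Let $m=3$, $n=4$, $k=2$, and
$$
U_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
U_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
U_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
$$
$$
M_\alpha=\begin{pmatrix}-I&0\\2U_\alpha&-I\end{pmatrix},\qquad
N_\alpha=\begin{pmatrix}I\\-U_\alpha\end{pmatrix}.
$$
\end{example}

The $M_\alpha$ are Cayley transforms of Parrott's contractions \cite{P}. They commute, and $2Q_\alpha=-(M_\alpha+M_\alpha^\top)$. Substitution shows that these two facts imply (\ref{H2}). The matrix $(N_1\ \ M_1N_1)$ is invertible. So $\cR(t_0,t_1)$ is invertible for all $t_0<t_1$, and the system is completely controllable.

\begin{theorem}\label{rigid}
In Example \ref{ex}, every solution of {\rm(\ref{ctrl})} on $\R^3$, even in the sense of distributions, is a gramian control. No nonzero control vanishes on a nonempty open set. For $t_0<t_1$, exactly one trajectory passes through any two phases $(t_0,x_0)$ and $(t_1,x_1)$. In particular, the concatenation property fails.
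\end{theorem}

\begin{proof}
The two block rows of (\ref{ctrl}) are equivalent to
$$
(\partial_\beta+1)u_\alpha=(\partial_\alpha+1)u_\beta,\qquad
U_\alpha(\partial_\alpha-1)u_\beta=U_\beta(\partial_\beta-1)u_\alpha .
$$
Put $u_\alpha=e^{t^1+t^2+t^3}y_\alpha$. The second equation says that $z_{\alpha\beta}=U_\alpha\partial_\alpha y_\beta$ is symmetric in $\alpha\ne\beta$. Since $U_\alpha^2=I$, we obtain
\begin{equation}\label{z}
\partial_\alpha y_\beta=U_\alpha z_{\alpha\beta},\qquad
(U_\beta-U_\alpha)z_{\alpha\beta}=2(y_\beta-y_\alpha),\qquad\alpha\ne\beta .
\end{equation}

For distinct $\alpha,\beta,\gamma$, let $g_\gamma=\partial_\gamma z_{\alpha\beta}$. Equality of the mixed derivatives of $y_\beta$ gives $U_\alpha g_\gamma=U_\gamma g_\alpha$. Hence $g_2=U_2g_1$, $g_3=U_3g_1$ and $[U_2,U_3]g_1=0$. This commutator is invertible, so $g_1=g_2=g_3=0$.

Applying $\partial_\gamma$ to the second equation in (\ref{z}), we now get $z_{\gamma\beta}=z_{\gamma\alpha}$. Thus all the $z_{\alpha\beta}$ are equal. Their common value $z$ is constant, because every $g_\gamma$ vanishes. By (\ref{z}), $y_\beta-\frac12U_\beta z$ does not depend on $\beta$, and its derivative with respect to $t^\alpha$ is $U_\alpha z$. Therefore
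$$
u_\beta(t)=e^{t^1+t^2+t^3}\Big(c+\sum_\alpha t^\alpha U_\alpha z+\frac12U_\beta z\Big),\qquad c,z\in\R^2 .
$$

So the solutions are analytic and form a space of dimension at most $4$. Since $\cR(t_0,t_1)$ is invertible, the gramian controls form a space of dimension $4$, and exactly one of them performs each transfer. Finally, let $t_0<t_1<t_2$ and $y\ne0$. Each of the phases $(t_0,0)$, $(t_1,0)$, $(t_2,y)$ transfers to the next, but only the zero trajectory passes through the first two.
\end{proof}

\begin{theorem}\label{main}
Let $m,n,k$ be positive integers. Consider all systems {\rm(\ref{sys})} of these sizes with constant real coefficients satisfying {\rm(\ref{H1})} and {\rm(\ref{H2})}. The following statements are equivalent:

i) all these systems are switchable;

ii) all these systems have the concatenation property;

iii) $m\le2$, or $n\le3$, or $k=1$.
\end{theorem}

\begin{proof}
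Proposition \ref{concat} gives i) $\Rightarrow$ ii). For iii) $\Rightarrow$ i), use Theorem \ref{auto} if $n\le3$ or $k=1$, Theorem \ref{two} if $m=2$, and Proposition \ref{crit} with $N=N_1$, $u_1=w_0$ if $m=1$.

Suppose that $m\ge3$, $n\ge4$ and $k\ge2$. Enlarge the matrices of Example \ref{ex} by zero rows and columns, and put $M_\alpha=0$, $N_\alpha=0$ for $\alpha>3$. The relations (\ref{H1}) and (\ref{H2}) still hold. The trajectories do not depend on the new times, and they are those of the example with $n-4$ constant components added. By Theorem \ref{rigid}, ii) fails.
\end{proof}

\section{Comments}

Theorem \ref{main} does not assume complete controllability, and the enlarged examples with $n>4$ do not have it. The smallest counter-example does have it.

The obstruction remains visible, as an energy cost, in systems with many controls. For $\delta>0$, modify Example \ref{ex} by taking
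$$
M_\alpha^\delta=M_\alpha-\delta I,\qquad N_\alpha^\delta=(Q_\alpha+\delta I)^{1/2}.
$$
The relations (\ref{H1}) and (\ref{H2}) hold for the same reason as before. The $N_\alpha^\delta$ are invertible, so every smooth function is a trajectory, and (S1) and (S2) can be satisfied. Fix $t_0<t_1$ and $y\ne0$. The minimal energy of the transfer from $(t_0,0)$ to $(t_1,y)$ stays bounded as $\delta\to0$.

\begin{proposition}
For each $C>0$ and all sufficiently small $\delta>0$, every control of this system satisfying {\rm(S1)} and {\rm(S2)} has energy greater than $C$ on some increasing curve.
\end{proposition}

\begin{proof}
Otherwise there are such controls $u^\delta$, for a sequence $\delta\to0$, with $\int\|u_\alpha^\delta\|^2dt^\alpha\le C$ on every line parallel to the $t^\alpha$-axis. They are bounded in $L^2_{\rm loc}$. Integration along these lines shows that their trajectories through $(t_0,0)$ are locally uniformly bounded and equicontinuous. Along a subsequence, the controls converge weakly and the trajectories converge locally uniformly.

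Since $\im Q_\alpha^{1/2}=\im N_\alpha$, the limit $x$ solves the system of Example \ref{ex} in distributions, with some $u\in L^2_{\rm loc}$ vanishing for $t<t_0$. By Theorem \ref{rigid}, $u=0$. This contradicts $x(t_0)=0$, $x(t_1)=y$.
\end{proof}

The difference between two and three times parallels the difference between And\^o's dilation theorem \cite{A} and Parrott's example. Recall that commuting contractions $T_1,\ldots,T_m$ have a \emph{commuting unitary dilation} if there are commuting unitary operators $V_\alpha$ and an operator $\Lambda$, with $\Lambda\Lambda^*=I$, such that $T^\kappa=\Lambda V^\kappa\Lambda^*$ for all multi-indices $\kappa\ge0$. Three commuting complex $3\times3$ contractions always have one \cite{T}, while four need not \cite{CD}. Theorem \ref{auto} removes the restriction on their number when the entries are real. The passage from a pencil to a dilation follows the idea of \cite{SV}.

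\begin{theorem}
Every finite family of commuting real $3\times3$ contractions has a commuting unitary dilation.
\end{theorem}

\begin{proof}
Suppose first that $\|T_\alpha\|<1$. Put $M_\alpha=I-2(I+T_\alpha)^{-1}$ and $Q_\alpha=-(M_\alpha+M_\alpha^\top)\succ0$. This family is admissible, so it has a pencil. The eigenvalues of $M$ have negative real parts. By condition ii), the function $\Phi(\zeta)=(\zeta I-M)^{-1}N$ satisfies
\begin{equation}\label{Phi}
\Phi L_\alpha=M_\alpha\Phi+N\sigma_\alpha .
\end{equation}
On $L^2(\mathrm i\R,\mathbb C^e)$, with measure $d\omega/2\pi$, define $\Lambda f=\frac1{2\pi}\int\Phi(\mathrm i\omega)f(\mathrm i\omega)\,d\omega$. Since $NN^\top=-(M+M^\top)$, Plancherel's formula gives
$$
\Lambda\Lambda^*=\int_0^\infty e^{rM}NN^\top e^{rM^\top}dr=I .
$$
The operators $V_\alpha$ of multiplication by $2(I-L_\alpha)^{-1}-I$ are unitary and commute.

Let $\mathcal F$ be the space of rational $\mathbb C^e$-valued functions which vanish at infinity and have all their poles in $\operatorname{Re}\zeta>0$. It contains $\Lambda^*b=-N^\top(\zeta I+M^\top)^{-1}b$ for every $b\in\mathbb C^3$. It is invariant under $(I-L_\alpha)^{-1}$, which has norm at most $1$ for $\operatorname{Re}\zeta\le0$. For $f\in\mathcal F$ and $g=(I-L_\alpha)^{-1}f$, the relation (\ref{Phi}) gives
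$$
N\sigma_\alpha g=(I-M_\alpha)\Phi g-\Phi f=O(|\zeta|^{-2}).
$$
The left-hand side has no poles in $\operatorname{Re}\zeta\le0$, so its integral over $\mathrm i\R$ is zero. Hence $\Lambda f=(I-M_\alpha)\Lambda g$, that is, $\Lambda V_\alpha f=T_\alpha\Lambda f$. By iteration, $\Lambda V^\kappa\Lambda^*=T^\kappa$ for $\kappa\ge0$.

In general, apply this to $\rho T_\alpha$ and let $\rho\uparrow1$. The positive definite functions $\kappa\mapsto\Lambda V^\kappa\Lambda^*$ on $\mathbb Z^m$ are bounded by $1$, so a subsequence converges pointwise. The limit is positive definite and equals $T^\kappa$ for $\kappa\ge0$. By Naimark's theorem, it is a compression of a unitary representation of $\mathbb Z^m$.
\end{proof}

The size $3$ cannot be increased, since the contractions behind Example \ref{ex} are real $4\times4$ matrices with no such dilation \cite{P}.

\end{document}
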